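# Stopped Information Complexity at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu (2026) proved that stopped information complexity determines the dimension exponent of minimax regret in stochastic bandit convex optimization, over polynomial horizons and under a nondegeneracy condition. We show that it determines the regret at each horizon, with neither restriction. Let $\lambda(b)$ be the worst stopped complexity at risk scale $b$. For every Borel class of bounded convex losses and all $d$ and $T$,

$$\Psi(T)\lesssim \mathfrak R(T)\lesssim \Psi(T)\log^2\Big(2d+\frac{\sqrt T}{\Psi(T)}\Big),\qquad \Psi(T)=\sup_b\min\Big\{bT,\frac{d\lambda(b)}b\Big\}.$$

The two sides are within $O(\log^2(2d))$ whenever the regret is at least $\sqrt T/\mathrm{poly}(d)$. The quantity $\sup_T\mathfrak R(T)^2/T$ is determined up to one logarithm, and that logarithm is necessary. It disappears if the information term is deleted from the complexity. The exponent does not depend on the thresholds or on the choice of a diffuse target, although an arbitrary near-optimal target can change it.

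The proof rests on a localization procedure whose cost has no logarithmic dependence on the accuracy. This procedure also gives regret $O(d^{3/2}\log^{7/2}(ed)\sqrt T)$ on every convex body at every horizon.

## 1 Introduction

A learner faces an unknown continuous convex function $f:C\to[0,1]$ on a known convex body $C\subset\mathbb R^d$. In round $t$ it plays $X_t\in C$ and sees $O_t=f(X_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. Put $f^\star=\min_C f$ and $\Delta=f-f^\star$. The minimax regret of a class $\mathfrak F$ is

$$\mathfrak R(T)=\inf_{\text{policies}}\ \sup_{f\in\mathfrak F}\ \mathbb E_f\sum_{t=1}^T\Delta(X_t).$$

For the class of all such functions on a general body, the long-horizon regret lies between $\Omega(d^{4/3}\sqrt T)$ and $d^{3/2}\sqrt T\,\mathrm{polylog}(dT)$ (Rajaraman and Han, 2026; Obozov et al., 2026; Fokkema et al., 2024).

Xu (2026) described the regret of an arbitrary class through a local problem. From a prior with Bayes risk about $b$, one runs an adaptive experiment and divides its cost by its progress. Progress is either information about a random near-optimal action, called the target, or a constant-factor drop in risk. His main theorem states that $\beta=(1+\alpha_{\rm stop})/2$, where $\alpha_{\rm stop}$ and $\beta$ are the dimension exponents of this ratio and of $\mathfrak R(T)/\sqrt T$.

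**What the exponent leaves out.** This identity concerns the worst horizon in a polynomial window, and it ignores factors $d^{o(1)}$. The window matters in its proof. A target at scale $b$ can carry $d\log(1/b)$ nats, and the upper bound pays for all of them, so its loss grows with $T$. Xu also leaves open whether the exponent depends on the thresholds and the target.

**Characterization at every horizon.** We keep Xu's ratio unchanged and write $\lambda(b)$ for its worst value at scale $b$. For every class and every horizon with $\mathfrak R(T)\ge\sqrt T/\mathrm{poly}(d)$, we prove

$$\boxed{\ \mathfrak R(T)=\sup_{0<b\le1}\min\Big\{bT,\frac{d\lambda(b)}{b}\Big\}\quad\text{up to a factor }O(\log^2(2d)).\ }\tag{1}$$

Theorem 2.1 covers smaller regrets as well. A factor $\log d$ cannot be avoided.

**Localization.** Convexity makes most of the target's information cheap to obtain. At an accuracy $\mathrm{poly}(d)$ times coarser than $b$, a fixed procedure locates the target at negligible cost and leaves only $O(d\log 2d)$ nats. For this argument the procedure must itself be free of any factor $\log(1/b)$. Ours moves a Gaussian search distribution using accept–reject tests. It also removes the horizon logarithms from the $d^{3/2}\sqrt T$ bound.

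**Relation to prior work.** The closest work is Xu (2026). We use its definitions, its minimax identity and its selection theorem, and Lemma A.1 adapts its two transfer arguments. Decision–estimation coefficients bound the regret of general classes, with an estimation-complexity gap between the upper and lower bounds (Foster et al., 2021, 2023).

In dimension one, Carpentier et al. (2026) obtained optimization error $O(T^{-1/2})$ without logarithms. Gao and Gao obtained the corresponding regret rate, as reported by He and Zhang (2026). On the Euclidean ball, recent preprints of mt0-svg and of Peng and Wu lower the regret exponent to $17/12$ and about $1.41$, up to logarithms; see Obozov et al. (2026) and Nguyen and Do (2026). Obozov et al. prove a subcubic query bound on every body, without a matching regret guarantee. They too learn geometry at a coarse accuracy because it is cheaper there.

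Our search update is a form of Gaussian adaptation (Kjellström and Taxén, 1981). Its analysis follows the online Newton method in using a distance potential, a log-determinant and damped curvature (Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026). Our random radial contraction takes the place of the Minkowski extension in the last two papers. Spreading confidence unevenly over scales is familiar from median elimination (Even-Dar et al., 2006).

Section 2 states the results and Section 3 draws consequences. Appendix A proves the characterization, Appendix B constructs the localization procedure, and Appendix C gives the two examples.

## 2 Scale profiles and finite-horizon regret

Fix $d$, the body $C$, and a nonempty class $\mathfrak F$ that is Borel in the uniform topology. Let $S_\delta(f)=\{x\in C:\Delta(x)\le\delta\}$. Contracting toward a minimizer shows that

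$$\operatorname{vol}S_\delta(f)\ge(\delta/\delta')^d\operatorname{vol}S_{\delta'}(f),\qquad 0<\delta\le\delta'.\tag{2}$$

We recall Xu's definitions. Fix $0<c_A<\gamma<\vartheta<1$. A prior $Q$ for a random loss $F\in\mathfrak F$ has Bayes risk $r_{\rm B}(Q)=\min_x\mathbb E_Q\Delta(x)$. It is *active* at $b\in(0,1]$ if $\vartheta b<r_{\rm B}(Q)\le b$.

An *experiment* at scale $b$ makes a positive, integrable number of adaptive queries. It must stop if the posterior risk falls to $\gamma b$ or below. That event is called a *hit* and is denoted by $\mathsf M$. The transcript, length and regret of the experiment are $Z$, $N_Z$ and $R_Z$.

The *target* $A_b$ is drawn from a Borel kernel given $F$, using randomness hidden from the learner. Xu takes the uniform law on $S_{c_Ab}(F)$. We allow any *diffuse* target, meaning one whose density with respect to that law is at most $(2d)^{q_0d}$, for a fixed $q_0\ge0$. Define

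$$\lambda(b)=\sup_{Q\text{ active at }b}\ \inf_{\text{experiments}}\frac{b^2\,\mathbb EN_Z+b\,\mathbb ER_Z}{I(A_b;Z)+d\,\mathbb P(\mathsf M)},\qquad \Lambda=\sup_{0<b\le1}\lambda(b).\tag{3}$$

An empty supremum is zero. Xu's profile $\Lambda(d,B)$ is $\sup_{b\ge1/B}\lambda(b)$, maximized over bodies. Deleting the information term leaves, up to normalization and constants, the *hitting cost*

$$H(b)=\sup_{Q\text{ active at }b}\ \inf_{\text{experiments}}\frac{\mathbb ER_Z}{\mathbb P(\mathsf M)}.$$

Constants hidden in $\lesssim$ and $\asymp$ depend only on $c_A,\gamma,\vartheta,q_0$. We use the convention $0\cdot\infty=0$.

**Theorem 2.1 (Characterization at every horizon).** *Let $\Psi(T)=\sup_b\min\{bT,d\lambda(b)/b\}$. For every class and all $d,T\ge1$,*

$$\boxed{\ \Psi(T)\lesssim\mathfrak R(T)\lesssim\Psi(T)\log^2\Big(2d+\frac{\sqrt T}{\Psi(T)}\Big).\ }\tag{4}$$

*Inside the logarithm, $\Psi(T)$ may be replaced by $\mathfrak R(T)$. If $d\lambda(b)/b$ is replaced by $H(b)$ in the definition of $\Psi$, then (4) holds with the first power of the logarithm.*

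The best constant in front of $\sqrt T$ is determined more precisely. Put $\Gamma=\sup_{T\ge1}\mathfrak R(T)^2/T$.

**Theorem 2.2 (The optimal $\sqrt T$ constant).** *For every class,*

$$\Gamma\asymp\sup_b\,bH(b),\qquad d\Lambda\lesssim\Gamma\lesssim d\Lambda\log(2d+1/\Lambda).\tag{5}$$

Both theorems rely on the following result. Write

$$W_d=d^3\log^7(ed).$$

**Theorem 2.3 (Localization).** *There are universal constants $K$ and $c_0>0$ with the following property. For every $x_0\in C$ and $L\in\{1,\frac12,\frac14,\dots\}$, a procedure with a bounded number of queries returns a point $\hat x\in C$ and a probability density $g$ on $\mathbb R^d$. For every continuous convex $f:C\to[0,1]$:*

1. *its expected regret is at most $KW_d\{1/L+\Delta(x_0)/L^2\}$;*
2. *$\mathbb E_f\Delta(\hat x)\le3L+\Delta(x_0)/4$;*
3. *for all $0<\delta\le c_0L$ and all $x\in S_\delta(f)$,*
$$\mathbb E_f\log\frac1{g(x)\operatorname{vol}S_\delta(f)}\le Kd\log\frac{dL}\delta .$$

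**Theorem 2.4 (The full convex class).** *On every convex body and for every $T$, an explicit policy that uses no prior has expected regret at most*

$$K\,d^{3/2}\log^{7/2}(ed)\,\sqrt T\tag{6}$$

*against every continuous convex $f:C\to[0,1]$, where $K$ is universal. Consequently $\Lambda\lesssim d^2\log^7(ed)$ for every class.*

The last theorem marks the limits of these statements.

**Theorem 2.5 (Necessity of the logarithm and of a condition on the target).** *For all sufficiently large $d$, there are finite classes with the following properties.*

1. *For one class, with the uniform target, $\Lambda\asymp1$ and $\Gamma\asymp d\log d$. At some horizon, $\mathfrak R(T)\gtrsim\Psi(T)\log d$.*
2. *For another class, every diffuse target gives $\Lambda\gtrsim d^{1/8}/\log d$. A certain target that is an exact minimizer of $F$ gives $\Lambda\lesssim1$.*

**Proof ideas.** The regret lies between the largest hitting cost over the relevant scales and the sum of those costs. To compare $H$ with $\lambda$, we first localize at a coarse accuracy. We then repeat near-optimal experiments until the risk drops. Part 3 of Theorem 2.3 limits the information these experiments can collect, and hence their cost. Theorem 2.4 limits the number of scales that contribute to the sum.

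**Scope.** The results do not improve the dimension exponent of the full class at polynomial horizons. On the ball, the subcubic bounds cited above remain smaller than (6) until their horizon logarithms dominate.

## 3 Consequences and open questions

For a sequence of classes, define exponents over all scales and all horizons by

$$\alpha_\infty=\limsup_{d\to\infty}\frac{\log\Lambda}{\log d},\qquad \beta_\infty=\limsup_{d\to\infty}\frac{\log\sqrt\Gamma}{\log d}.$$

The function $x\log(2d+1/x)$ is increasing, and it equals $d^{a+o(1)}$ at $x=d^a$. Therefore (5) survives a supremum over bodies and gives

$$\beta_\infty=\frac{1+\alpha_\infty}2$$

for every sequence, with no nondegeneracy condition. The left side involves neither thresholds nor targets. So $\alpha_\infty$ is the same for all thresholds and all diffuse targets. Theorem 2.5(2) shows that near-optimality of the target is not enough for this invariance.

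Theorem 2.4 removes the dependence on $B$ from Xu's bound $\Lambda(d,B)\le d^2\,\mathrm{polylog}(dB)$. In the other direction, on the ball in even dimension $d\ge8$ the full class has $\mathfrak R(T)\gtrsim d^{4/3}\sqrt T$ for $T\ge16d^{10/3}$ (Rajaraman and Han, 2026; Nguyen and Do, 2026, Proposition 6). With (5), this gives

$$d^{5/3}/\log d\ \lesssim\ \Lambda\ \lesssim\ d^2\log^7 d .$$

We do not know whether the square in (4) is needed. We also do not know whether $\Gamma\asymp d\Lambda$ holds for the full class.

## A Proof of the characterization

This appendix assumes Theorem 2.3 and the regret bound (6), which are proved independently in Appendix B.

### A.1 Hitting costs and regret

We use two results of Xu (2026).

- **Minimax identity** (his Proposition 2.1). $\mathfrak R(T)$ equals the supremum over priors on $\mathfrak F$ of the optimal Bayes regret.
- **Selection** (his Theorem 2.3). For every Borel target kernel, $B<\infty$ and $\epsilon>0$, a universally measurable rule assigns to each active pair $(Q,b)$ with $b\ge1/B$ an experiment whose ratio in (3) is within $\epsilon$ of the infimum.

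Under a fixed prior, a universally measurable policy agrees almost surely with a Borel one.

Before a hit, each query has conditional expected gap above $\gamma b$. Hence $\gamma b\,\mathbb EN_Z\le\mathbb ER_Z$, and the numerator in (3) is comparable to $b\,\mathbb ER_Z$. In particular,

$$d\lambda(b)\lesssim bH(b).\tag{7}$$

The posterior risk is an infimum of martingales, so it is a nonnegative supermartingale. After a hit at scale $b$, it exceeds $\vartheta b$ again with conditional probability at most $\gamma/\vartheta$. Thus, in any sequence of experiments started from active posteriors,

$$\mathbb E[\text{number of hits at scale }b]\le(1-\gamma/\vartheta)^{-1}.\tag{8}$$

**Lemma A.1 (Transfers).** *For all $T\ge1$, $b\in(0,1]$ and $a>0$,*

$$\tfrac12\min\{\gamma bT,H(b)\}\le\mathfrak R(T)\lesssim aT+\sum_{j\ge0:\ \vartheta^j>a}H(\vartheta^j).$$

*Proof.* Suppose a policy has worst-case regret $R\le\gamma bT/2$, and let $Q$ be active at $b$. By convexity, the average action has expected gap at most $\gamma b/2$. By Markov's inequality, a hit occurs by time $T$ with probability at least $1/2$. Stopping at the first hit or at time $T$ gives $\mathbb ER_Z/\mathbb P(\mathsf M)\le2R$. Hence $H(b)\le2R$, which proves the lower bound.

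For the upper bound, fix a prior and apply selection with a constant target. While the risk exceeds $a$, run the selected experiment at the scale $\vartheta^j$ at which the posterior is active. Its conditional expected regret is $\lesssim H(\vartheta^j)+\epsilon$ times its conditional hit probability. Once an experiment ends with risk at most $a$, or if the initial risk is at most $a$, play a Bayes action for all remaining rounds.

By (8), the experiments cost $\lesssim\sum_{\vartheta^j>a}(H(\vartheta^j)+\epsilon)$, even if they run past time $T$. The remaining rounds cost at most $aT$. Let $\epsilon\downarrow0$ and apply the minimax identity. □

### A.2 Removing the information term

Put $\bar\lambda(b)=\sup\{\lambda(b'):\gamma b\le b'\le\min(1,2b)\}$.

**Proposition A.2.** *For all $b\in(0,1]$ and $U\ge1$,*

$$bH(b)\lesssim W_d/U+d\,\bar\lambda(b)\log(2dU).\tag{9}$$

*Proof.* Assume $\bar\lambda(b)<\infty$, and let $Q$ be active at $b$. Consider the scales $b_i=\vartheta^i\min(1,2b)$, $i\ge0$, that exceed $\gamma b$. Their number is bounded in terms of $\gamma$ and $\vartheta$. Any posterior with risk in $(\gamma b,b_0]$ is active at one of them. Draw a target $A_i$ for each of these scales in advance.

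*First phase.* Let $L$ be the least integer power of two with $L\ge2Ub/c_0$. If $L\le1$, run Theorem 2.3 from a Bayes action $x_0$. Since $\mathbb E\Delta(x_0)\le b$, the expected regret is $\lesssim W_d/(Ub)$. If $L>1$, make no query and let $g$ be the uniform density on $C$.

Let $\mathcal H$ be the resulting history. Given $(F,\mathcal H)$, the target still has its original law, and $g$ is determined by $\mathcal H$. Using $g$ as a reference density gives

$$I(F;A_i\mid\mathcal H)\le\mathbb E\log\frac{(2d)^{q_0d}}{g(A_i)\operatorname{vol}S_{c_Ab_i}(F)}\lesssim d\log(2dU).\tag{10}$$

For $L\le1$, the last step is Theorem 2.3(3), because $c_Ab_i\le c_0L$ and $L/b_i\lesssim U$. For $L>1$, it is (2) with $\delta'=1$, because then $1/b\lesssim U$.

*Second phase.* While the risk lies in $(\gamma b,b_0]$, run the selected experiment at the active scale $b_i$. At a history $h$, it satisfies

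$$b_i\,\mathbb E[R_Z\mid h]\le(\bar\lambda(b)+\epsilon)\{I(A_i;Z\mid h)+d\,\mathbb P(\mathsf M\mid h)\}.$$

All transcripts are independent of $A_i$ given $F$. By the chain rule, the expected sum of the information terms at scale $b_i$ is therefore at most $I(F;A_i\mid\mathcal H)$. By (8) and (10), this phase has expected regret $\lesssim(\bar\lambda(b)+\epsilon)d\log(2dU)/b$.

Each experiment costs at least $\gamma b$ in conditional expectation, so the phase ends almost surely. It ends with risk at most $\gamma b$ or above $b_0$. The second outcome is impossible if $b_0=1$. Otherwise it has probability at most $1/2$, by the maximal inequality for supermartingales.

Stop the combined procedure as soon as the risk is at most $\gamma b$. This is an experiment at scale $b$ with $\mathbb P(\mathsf M)\ge1/2$. Its length is positive, and it is integrable because $\gamma b\,\mathbb EN_Z\le\mathbb ER_Z$. Letting $\epsilon\downarrow0$ proves (9). □

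### A.3 The main theorems

If $\lambda\equiv0$, then (9) with $U\to\infty$ gives $H\equiv0$, and Lemma A.1 gives $\mathfrak R\equiv0$. We exclude this case below.

*Proof of Theorem 2.2.* Put $H^\ast=\sup_b bH(b)$. Lemma A.1 gives $\mathfrak R(T)\lesssim aT+H^\ast/a$, and optimizing $a$ gives $\Gamma\lesssim H^\ast$.

Suppose some prior is active at $b$. The first query costs more than $\vartheta b$, so $H(b)\ge\vartheta b$. For finite $x\in[\vartheta b,H(b)]$, take $T=\lceil x/b\rceil\lesssim x/b$. Lemma A.1 gives $\mathfrak R(T)\gtrsim x$, and hence $\Gamma\gtrsim bx$. This proves $\Gamma\asymp H^\ast$.

Together with (6) and (7), we obtain

$$d\lambda(b)\lesssim bH(b)\lesssim\Gamma\lesssim W_d.\tag{11}$$

This gives $d\Lambda\lesssim\Gamma$, and also the profile bound in Theorem 2.4. Finally, (9) with $U=1+W_d/\Lambda$ gives the upper bound in (5). □

*Proof of Theorem 2.1.* The lower bound follows from Lemma A.1 and (7).

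Write $\Psi=\Psi(T)$, and put $a=2\Psi/(\gamma T)$ and $U=1+W_dT/\Psi^2$. Every scale $b'>\Psi/T$ has $d\lambda(b')\le b'\Psi$, by the definition of $\Psi$. Hence $d\bar\lambda(b)\le2b\Psi$ for $b>a$. For such $b$ we also have $W_d/(Ub)\le\Psi$. Thus (9) gives

$$H(b)\lesssim\Psi\log(2dU),\qquad b>a.\tag{12}$$

Now split the sum in Lemma A.1. By (11), the scales above $W_d/\Psi$ contribute $\lesssim\Psi$ in total. There are $\lesssim\log(2U)$ scales in $(a,W_d/\Psi]$, and each obeys (12). Since $\log(2dU)\lesssim\log(2d+\sqrt T/\Psi)$, this proves (4).

Put $x=2d+\sqrt T/\Psi$ and $y=2d+\sqrt T/\mathfrak R(T)$. Then (4) gives $x\lesssim y\log^2x\lesssim y\sqrt x$. So $\log x\lesssim\log y$, which allows the stated replacement.

If $\Psi$ is defined through $H$, then $H(b)\le\Psi$ for $b>a$ directly. Using this in place of (12) saves one logarithm. □

## B Proof of the localization theorem

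In this appendix $c$ and $K$ are positive universal constants that may change between lines. We write $\mathbb B$ for the Euclidean unit ball, $\zeta\sim N(0,I_d)$, and $\Phi$ for the standard normal distribution function. The loss $f$ is fixed, and $S_\delta=S_\delta(f)$.

### B.1 Two preliminary estimates

**Lemma B.1 (Early stopping).** *Suppose at most $N$ adaptive queries are made, with independent $N(0,\sigma^2)$ noise. Fix $v\in\mathbb R$ and $B\ge0$, and suppose querying stops as soon as $\sum_t(O_t-v)>B$. Then the expected regret is at most*

$$1+B+2\sigma\sqrt N+N(v-f^\star)_+ .$$

*Proof.* The last query costs at most one. Over the earlier queries, $\sum_t(O_t-v)\le B$. Their regret is therefore at most $B+N(v-f^\star)_++\max_{k\le N}|\sum_{t\le k}\xi_t|$. Doob's inequality bounds the expected maximum by $2\sigma\sqrt N$. □

For a bounded function $q$ on $\mathbb R^d$, put

$$m_q=\mathbb E[\zeta\,q(\zeta)],\qquad M_q=\mathbb E[(I-\zeta\zeta^\top)q(\zeta)].$$

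If $q$ is also Lipschitz, put $G_{q,a}=\langle\nabla q(\zeta),a-\zeta\rangle$. For a unit vector $\mathbf e$, Gaussian integration by parts gives

$$\mathbb EG_{q,a}=\langle m_q,a\rangle+\operatorname{tr}M_q,\qquad \mathbb E[(G_{q,0}-G_{q,a})\langle \mathbf e,\zeta\rangle]=\mathbf e^\top M_qa.\tag{13}$$

**Lemma B.2 (Curvature bound).** *Let $q$ be a mixture, of total weight at most one, of uniformly Lipschitz log-concave functions with values in $(0,1]$. Suppose that $G_{q,a}\ge-1$ almost surely and $\tau^2\ge8\log(2d+|a|)$, where $\tau>0$. Then*

$$|a^\top M_qa|\le\tau|a|\,\{\mathbb EG_{q,a}+\operatorname{tr}M_q+K\},$$

*and the expression in braces is nonnegative.*

*Proof.* Take a unit vector $\mathbf e$ with $a=|a|\mathbf e$. Norms below are in $L^2$ of the Gaussian measure.

We first prove a truncation estimate. Let $p$ be Lipschitz with values in $[0,1]$, and let $G=G_{p,w}$. If $\|G_-\|\le1$ and $\|p\|\,|w|\le2d+|a|$, then

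$$\mathbb E|G\langle \mathbf e,\zeta\rangle|\le\tau(\mathbb EG+K).\tag{14}$$

To see this, put $h=(|\langle \mathbf e,\zeta\rangle|-\tau)_+$. Then $|G\langle \mathbf e,\zeta\rangle|\le(G+2G_-)(\tau+h)$, whose expectation is at most $\tau(\mathbb EG+2)+2+\mathbb E[Gh]$. Integration by parts gives

$$\mathbb E[Gh]=\mathbb E\big[p\,\{h(\langle w,\zeta\rangle+d-|\zeta|^2)-\langle\nabla h,w-\zeta\rangle\}\big].$$

The term in braces has $L^4$ norm at most $K(|w|+d)$. It vanishes outside an event of probability at most $2e^{-\tau^2/2}$. By Hölder's inequality, $\mathbb E[Gh]\le K\|p\|(|w|+d)e^{-\tau^2/8}\le K$. This proves (14).

Next let $p$ be one log-concave component. Put $P=\mathbb Ep$ and $w=m_p/P$. Jensen's inequality under the law with density $p/P$ gives

$$e^{|w|^2}\le P^{-1}\mathbb Ee^{\langle w,\zeta\rangle}=P^{-1}e^{|w|^2/2},\qquad \log p(w)\ge P^{-1}\mathbb E[p\log p]\ge\log P.$$

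The first bound gives $\|p\|^2|w|^2\le P|w|^2\le2P\log(1/P)\le1$. By the second and concavity of $\log p$, we have $G_{p,w}\ge p\log(p(w)/p)\ge p\log P$. Hence $\|(G_{p,w})_-\|\le\sqrt P\log(1/P)\le1$.

So (14) applies to $(p,w)$, and $\mathbb EG_{p,w}=P|w|^2+\operatorname{tr}M_p\le1+\operatorname{tr}M_p$. Also $|\mathbf e^\top M_pw|\le\sqrt2\,\|p\|\,|w|\le2$. By (13),

$$|\mathbb E[G_{p,0}\langle \mathbf e,\zeta\rangle]|\le\tau(\operatorname{tr}M_p+K).$$

Integrating over the mixture gives the same bound for $q$. Add (14) for $(q,a)$ and use (13) again. The result is $|\mathbf e^\top M_qa|\le\tau(\mathbb EG_{q,a}+\operatorname{tr}M_q+K)$. □

### B.2 One halving stage

Let $E$ be a nondegenerate ellipsoid centered at the origin. Call $(z,E)$ an *$(L,r)$-frame* for a point $x^\circ$ if

$$z+rE\subset S_L,\qquad x^\circ\in z+E.$$

**Lemma B.3 (Halving).** *Let $\kappa>0$ be below a universal constant, and let $L\le1$ be an integer power of two. There are an integer $n\le K\kappa^{-12}W_d$ and a procedure that maps $(z,E)$, with $z\in C$, to $(z',E')$ using at most $2n/L^2$ queries.*

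*Suppose that $\Delta(x^\circ)\le\kappa L$ and that the input is an $(L,(\kappa/d)^5)$-frame for $x^\circ$. Then the expected regret is at most $7n/(\kappa L)$. With probability at least $1-K\kappa$, the output is an $(L/2,(8\kappa/d)^5)$-frame for $x^\circ$. The procedure does not depend on $x^\circ$.*

*Proof.* Choose affine coordinates with $z=0$ and $E=\mathbb B$. Put

$$r=(\kappa/d)^5,\qquad \ell=\frac{2\log(ed)}\kappa,\qquad D=\frac{d\ell^{5/2}}{\kappa^2},\qquad \chi=\frac\kappa\ell,$$

$$\eta=\frac\chi d,\qquad \eta'=\frac{\eta\chi}{D\sqrt\ell},\qquad n=\Big\lceil\frac{D^2\ell}\eta\Big\rceil,\qquad s_0=\frac{\kappa r}{\sqrt{nd}}.$$

Then $n\le K\kappa^{-12}W_d$. The logarithms of $D$, $1/r$ and $1/s_0$ are at most $K\log(d/\kappa)$. For small $\kappa$ we therefore have

$$\frac1\kappa+\log\frac1{\kappa s_0}\le\ell,\qquad 8\log(2d+D)\le\ell,\qquad \frac{De^{-\ell/2}}{\kappa r}\le\kappa,\qquad 40D\le\Big(\frac d{8\kappa}\Big)^5.\tag{15}$$

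The last inequality uses $D\le Kd^{7/2}\kappa^{-9/2}$.

*Step 1: the test.* Let $v$ be the average of $L^{-2}$ observations at $z$. The test rejects a point $x\notin C$ without any query. For $x\in C$, query $x$ up to $L^{-2}$ times, adding independent Gaussian noise so that each observation has variance $\kappa^{-2}$. Reject as soon as the running sum of $O_t-v$ exceeds $1/(\kappa L)$. Accept if this never happens.

Since $\mathbb E|v-f^\star|\le2L$, Lemma B.1 bounds the expected regret of a test by $6/(\kappa L)$. The procedure makes at most $n$ tests, and estimating $v$ costs at most $1/L$. This gives the query and regret bounds. From now on we condition on a value $v$ with $|v-f^\star|\le L/\kappa$. This excludes probability at most $2\kappa$.

The acceptance probability at $x\in C$ is $p(x)=\pi(\kappa(f(x)-v)/L)$. Here, for a standard Brownian motion $\mathsf W$,

$$\pi(y)=\mathbb P\big(\mathsf W_t+yt\le1\text{ for }t=L^2,2L^2,\dots,1\big).$$

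The function $\pi$ is nonincreasing. It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Moreover,

$$\underline\pi(y):=\mathbb P\Big(\sup_{t\le1}(\mathsf W_t+yt)\le1\Big)\le\pi(y)\le\Phi(1-y).$$

The function $\underline\pi$ is positive and tends to one as $y\to-\infty$. Fix a universal $y_0>1$ with $\underline\pi(-y_0)>\Phi(2)$. Comparison with the chords over $[-y_0,-1]$ and $[2,3]$ shows that the slopes of $-\log\pi$ on $[-1,2]$ lie between $c$ and $K$.

It follows that $p=p^\star e^{-\psi}$, where $c\le p^\star\le1$. The function $\psi\ge0$ is convex, lower semicontinuous, and infinite outside $C$. It satisfies

$$\psi\le K\kappa\Delta/L\ \text{ on }S_L,\qquad \psi\ge c\kappa\ \text{ outside }S_{L/8}.\tag{16}$$

*Step 2: the search.* Put $\omega=1-\kappa$, and define the measure

$$\nu=\kappa^{-1}\delta_1+\mathbf 1_{[s_0,1]}(s)\frac{ds}{s(1-\omega s)},$$

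where $\delta_1$ is the point mass at one. Its total mass is at most $\ell$, by (15).

A *trial* at $x$ draws $s$ from the subprobability $\nu/\ell$ and tests $sx$. With the remaining probability it rejects. Its acceptance probability is

$$q(x)=\ell^{-1}\int p(sx)\,\nu(ds).$$

Start from $\mu_0=0$ and $\Sigma_0=I$. For $t=0,\dots,n-1$, draw $X=\mu_t+\Sigma_t^{1/2}\zeta$ and run a trial at $X$. On acceptance, set

$$\tilde\mu=\mu_t+\eta(X-\mu_t),\qquad \tilde\Sigma=\frac{\Sigma_t+\eta'(X-\mu_t)(X-\mu_t)^\top}{1+\eta'}.$$

On rejection, set $(\tilde\mu,\tilde\Sigma)=(\mu_t,\Sigma_t)$. Let $\mu_{t+1}$ be the projection of $\tilde\mu$ onto $\mathbb B$ in the $\tilde\Sigma^{-1}$ norm, and set $\Sigma_{t+1}^{-1}=\tilde\Sigma^{-1}+I/n$. Then, at all times,

$$|\mu_t|\le1,\qquad \Sigma_t\preceq nI,\qquad \Sigma_{t+1}^{-1}\preceq3\Sigma_t^{-1}.\tag{17}$$

Let $\beta_t$ be the mass that $N(\mu_t,\Sigma_t)$ puts outside $S_{L/8}$.

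*Step 3: the mean of a trial.* For $w\in r\mathbb B$, put $u=(1-2\kappa)x^\circ+\kappa w$ and $u'=u/\omega$. Then $u\in\mathbb B$, and convexity gives $\Delta(u),\Delta(u')\le3\kappa L$. By (16), $\psi(u),\psi(u')\le K\kappa^2$.

Let $a_t=\Sigma_t^{-1/2}(u-\mu_t)$. Let $m$ and $M$ be the moments from Section B.1 of the function $q(\mu_t+\Sigma_t^{1/2}\,\cdot\,)$, and put $\mathcal D=\langle m,a_t\rangle+\operatorname{tr}M$. We claim that, if $|a_t|\le D$,

$$\mathcal D\ge\frac{c\beta_t-K\kappa}\ell,\qquad a_t^\top Ma_t\le D\sqrt\ell\,(\mathcal D+\operatorname{tr}M+K).\tag{18}$$

To prove this, temporarily replace $\psi$ by $\psi_k(x)=\inf_y\{\psi(y)+k|x-y|\}$ in the definitions of $p$ and $q$. These functions are convex, Lipschitz and nonnegative, and they increase to $\psi$. In particular, every upper bound on $\psi$ holds for them too.

At points $y$ of differentiability, convexity gives

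$$\langle\nabla p(y),y'-y\rangle\ge p(y)\{\psi_k(y)-\psi_k(y')\}\qquad\text{for all }y'.$$

For almost every $x$,

$$\ell\langle\nabla q(x),u-x\rangle=\int\langle\nabla p(sx),su-sx\rangle\,\nu(ds).$$

The atom contributes at least $\kappa^{-1}p(x)\psi_k(x)-K\kappa$. For the continuous part, use the identity $su-sx=\omega s(u'-sx)-(1-\omega s)sx$. That part equals

$$\int_{s_0}^1\Big\{\frac{\omega\langle\nabla p(sx),u'-sx\rangle}{1-\omega s}-\frac{d}{ds}p(sx)\Big\}ds\ \ge\ -K\kappa^2\log\frac1\kappa+p(s_0x)-p(x).$$

If $|s_0x|\le r$, then $s_0x\in S_L$, and (16) gives $p(s_0x)\ge p^\star-K\kappa$. Put $\varphi(y)=\kappa^{-1}ye^{-y}+1-e^{-y}$. We have shown that

$$\ell\langle\nabla q(x),u-x\rangle\ge p^\star\varphi(\psi_k(x))-K\kappa-\mathbf 1\{|s_0x|>r\}.\tag{19}$$

The right side is at least $-\ell$. Hence Lemma B.2 applies with $\tau=\sqrt\ell$, and gives the second inequality of (18) for $\psi_k$. By (17) and Markov's inequality, $\mathbb P(|s_0X|>r)\le2\kappa$. Averaging (19) and using (13) gives

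$$\ell\mathcal D\ge p^\star\,\mathbb E\varphi(\psi_k(X))-K\kappa.$$

Now let $k\to\infty$. The moments $m$ and $M$ converge by dominated convergence, and $\varphi$ is bounded and continuous on $[0,\infty]$. By (16), $\varphi(\psi)\ge c$ outside $S_{L/8}$. This proves (18).

*Step 4: the potential.* Write $a=a_t$ and suppose $|a|\le D$, so that $\eta'|a|\le\eta$. On acceptance, the Sherman–Morrison formula gives

$$\begin{aligned}\|u-\tilde\mu\|^2_{\tilde\Sigma^{-1}}&=(1+\eta')\Big\{|a-\eta\zeta|^2-\frac{\eta'\langle a-\eta\zeta,\zeta\rangle^2}{1+\eta'|\zeta|^2}\Big\}\\&\le|a|^2-2\eta\langle a,\zeta\rangle+\eta'(|a|^2-\langle a,\zeta\rangle^2)+\mathcal E,\end{aligned}$$

where

$$\mathcal E=2\eta^2|\zeta|^2+2\eta\eta'|\langle a,\zeta\rangle|(1+|\zeta|^2)+\eta'^2\langle a,\zeta\rangle^2|\zeta|^2 .$$

The remainder is nonnegative, and $\mathbb E\mathcal E\le K\eta^2d=K\eta\chi$. Projection does not increase the distance to $u$. Adding $I/n$ increases the squared distance by at most $4/n\le4\eta\chi$. With (18), this gives

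$$\begin{aligned}\mathbb E_t|a_{t+1}|^2-|a_t|^2&\le-2\eta\langle m,a\rangle+\eta'a^\top Ma+K\eta\chi\\&\le-(2-\chi)\eta\mathcal D+(2+\chi)\eta\operatorname{tr}M+K\eta\chi.\end{aligned}$$

On acceptance, $\log\det\Sigma_t^{-1}$ increases by at least

$$d\log(1+\eta')-\log(1+\eta'|\zeta|^2)\ge\eta'(d-|\zeta|^2)-d\eta'^2.$$

On rejection it does not decrease. Its expected increment is thus at least $\eta'\operatorname{tr}M-d\eta'^2$. The trace terms therefore cancel in

$$V_t=|a_t|^2-(2+\chi)\frac\eta{\eta'}\log\det\Sigma_t^{-1}.$$

Using $d\eta'\le\chi$ and the first inequality of (18), we obtain

$$\mathbb E_tV_{t+1}-V_t\le\frac\eta\ell(K\kappa-c\beta_t)\qquad\text{when }|a_t|\le D.\tag{20}$$

*Step 5: stopping.* Let $t_\ast$ be the first time that $\log\det\Sigma_t^{-1}>d\ell$, or $n$ if there is no earlier such time. Let $t_w$ be the first time that $|a_t|>D$, and put $\sigma=t_\ast\wedge t_w$.

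By (17), $\log\det\Sigma_\sigma^{-1}\le2d\ell$. Also $V_0\le1$, $(\eta/\eta')d\ell=\kappa D^2$, and $D^2\le n\eta/\ell\le2D^2$. Summing (20) up to $\sigma$ gives

$$\frac{\mathbb E|a_\sigma|^2}{D^2}+c\,\mathbb E\Big[\frac1n\sum_{t<\sigma}\beta_t\Big]\le K\kappa.\tag{21}$$

In particular, $\mathbb P(t_w\le t_\ast)\le K\kappa$ for every $w\in r\mathbb B$.

Now take $w$ uniform on $r\mathbb B$, independently of the search. If $t_\ast<n$ and $t_w>t_\ast$, then $u$ lies in the ellipsoid $\mu_{t_\ast}+D\Sigma_{t_\ast}^{1/2}\mathbb B$. This ellipsoid does not depend on $w$, and its volume is at most $(De^{-\ell/2})^d\operatorname{vol}\mathbb B$. Since $u$ is uniform on a ball of radius $\kappa r$, the event has probability at most $\kappa$, by (15). Therefore $\mathbb P(t_\ast<n)\le K\kappa$.

*Step 6: the output.* Draw $t$ uniformly from $\{0,\dots,n-1\}$, and write $(\mu,\Sigma)=(\mu_t,\Sigma_t)$. Apply (21) with $w=0$. With probability at least $1-K\kappa$,

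$$\beta_t\le\tfrac14,\qquad (1-2\kappa)x^\circ\in\mu+D\Sigma^{1/2}\mathbb B.$$

On this event $\mu+\frac12\Sigma^{1/2}\mathbb B\subset S_{L/8}$. Otherwise a separating half-space would give $1-\beta_t\le\Phi(1/2)<3/4$.

Put $E_1=(\Sigma+\mu\mu^\top)^{1/2}\mathbb B$. This ellipsoid contains $\Sigma^{1/2}\mathbb B$ and $\pm\mu$, and it is contained in $\Sigma^{1/2}\mathbb B+[-1,1]\mu$. Return

$$z'=\tfrac78\mu,\qquad E'=5DE_1.$$

Then $x^\circ\in z'+E'$. Every point of $z'+\frac18E_1$ has the form $sy$ with $s\in[\frac34,1]$ and $y\in S_{L/8}$. Since $0\in S_L$, such a point lies in $S_{L/2}$. The output is thus an $(L/2,1/(40D))$-frame, and (15) finishes the proof. □

### B.3 Combining the stages

*Proof of Theorem 2.3.* Write $L=2^{-J}$, and fix a small universal $\kappa_\ast$. For $0\le j\le J$, put

$$L_j=2^{-j},\qquad \kappa_j=\frac{\kappa_\ast}{(J-j+1)^3},\qquad r_j=(\kappa_j/d)^5.$$

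Then $\kappa_{j+1}\le8\kappa_j$ and $\kappa_jL_j\ge c_0L$, where $c_0=\kappa_\ast/8$. Let $n_j$ be the value of $n$ for $\kappa_j$. Put $N_j=2n_j/L_j^2$ and $P_j=7n_j/(\kappa_jL_j)$.

*The procedure.* Average $L^{-2}$ observations at $x_0$, and call the result $\bar v$. By John's theorem, choose $(z_0,E_0)$ with $z_0+E_0/d\subset C\subset z_0+E_0$. For $j<J$, stage $j$ applies Lemma B.3 with $(\kappa_j,L_j)$ to $(z_j,E_j)$ and produces $(z_{j+1},E_{j+1})$. Stage $J$ averages $L^{-2}$ observations at $z_J$.

Abort if some $z_j\notin C$. Also abort if, within a stage $j$, the running sum of $O_t-\bar v$ over the actual observations exceeds $P_j/\kappa_j$.

Return $\hat x=z_J$ if there is no abort and the last average is at most $\bar v$. Otherwise return $\hat x=x_0$. Let $g$ give weight $2^{-(J-j+1)}$ to the uniform law on each ellipsoid $z_j+E_j$ that was produced, and the remaining weight to the uniform law on $C$.

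*Regret.* We have $\mathbb E(\bar v-f^\star)_+\le\Delta(x_0)+L$. By Lemma B.1, whatever happened earlier, stage $j$ has expected regret at most

$$1+P_j/\kappa_j+2\sqrt{N_j}+N_j(\Delta(x_0)+L).$$

The quantities $n_j/W_d$ and $1/\kappa_j$ grow only polynomially in $J-j$. Hence $\sum_jP_j/\kappa_j\le KW_d/L$ and $\sum_jN_j\le KW_d/L^2$. Also $2\sqrt{N_j}\le P_j$. The initial queries cost $\Delta(x_0)/L^2$. This proves part 1.

*Failures.* Fix $x^\circ$ with $\Delta(x^\circ)\le c_0L$. Say that stage $j$ *starts well* if it is reached and $(z_j,E_j)$ is an $(L_j,r_j)$-frame for $x^\circ$. Stage $0$ starts well. Say that stage $j$ *fails* if it starts well and either aborts or, for $j<J$, produces no $(L_{j+1},r_{j+1})$-frame for $x^\circ$.

Suppose stage $j$ starts well, and consider running it without the abort rule. Its largest running sum is at most the sum of its regret, $N_j(f^\star-\bar v)_+$, and the largest partial sum of the noise. On the event of starting well, this bound has expectation at most

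$$P_j+N_jL+2\sqrt{N_j}\le3P_j.$$

Markov's inequality and Lemma B.3 now give

$$\mathbb P(\text{stage }j\text{ fails})\le K\kappa_j.\tag{22}$$

Choose $\kappa_\ast$ so that these probabilities sum to at most $1/4$.

*The returned point.* Let $e_1$ and $e_2$ be the errors of the first and last averages, with the noise for the last one drawn in advance. Then $\mathbb E|e_i|\le L$. In every case $\Delta(\hat x)\le\Delta(x_0)+|e_1|+|e_2|$. If no stage fails, then $\Delta(\hat x)\le L+|e_1|+|e_2|$. Taking $x^\circ$ to be a minimizer proves part 2.

*The returned density.* Take $x^\circ=x\in S_\delta$. Let $j$ be the failing stage, or $J$ if none fails, and put $i=J-j$. Stage $j$ starts well, and (22) gives $\mathbb Ei\le K\sum_k k(k+1)^{-3}\le K$. The frame property and (2) give

$$g(x)\ge\frac{2^{-(i+1)}}{\operatorname{vol}E_j},\qquad \operatorname{vol}E_j\le\Big(\frac{L_j}{r_j\delta}\Big)^d\operatorname{vol}S_\delta .$$

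Therefore $-\log\{g(x)\operatorname{vol}S_\delta\}\le Kd\{i+\log(dL/\delta)\}$. Taking expectations proves part 3. □

*Proof of the regret bound in Theorem 2.4.* If $T\le W_d$, every policy has regret at most $T\le\sqrt{W_dT}$. Otherwise start at any $x_0\in C$. For $k=1,\dots,k_\ast$, let $x_k$ be the output of Theorem 2.3 started at $x_{k-1}$ with $L=2^{-k}$. Then play $x_{k_\ast}$ in all remaining rounds.

By part 2 and induction, $\mathbb E\Delta(x_k)\le6\cdot2^{-k}$. By part 1, the $k$th run costs at most $KW_d2^k$. Cutting the procedure off at time $T$ can only lower its regret. The total is therefore at most $KW_d2^{k_\ast}+6T2^{-k_\ast}$. Choosing $2^{k_\ast}$ within a factor two of $\sqrt{T/W_d}$ gives (6). □

## C Two examples

Both classes in Theorem 2.5 add a coded side signal to a family of linear losses.

### C.1 The common construction

Let $k=d-3$, $\varepsilon=1/(4\sqrt k)$ and $\gamma'=c_A/\vartheta<1$. Take

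$$C=\{(t,z,y)\in\mathbb R\times\mathbb R^k\times\mathbb R^2:\ |z|\le t\le1,\ |y|\le1\}.$$

Let $\Theta$ be a maximal $K'k^{-1/4}$-separated subset of the unit sphere of $\mathbb R^k$, where $K'=3/\sqrt{1-\gamma'}$. For large $k$, a volume estimate gives $\log|\Theta|\ge\frac15k\log k$.

Each hypothesis $i$ has a label $\theta(i)\in\Theta$ and a codeword $\mathsf c(i)\in\{0,1\}^N$. Any two codewords differ in at least $N/4$ positions. Choose distinct unit vectors $y_1,\dots,y_N\in\mathbb R^2$. Put $\phi_l(y)=(1-K''(1-\langle y,y_l\rangle))_+$, with $K''$ so large that the supports in the disc are disjoint and avoid the origin. Define

$$f_i(t,z,y)=\varepsilon(1-t)+\tfrac14\big(t-\langle z,\theta(i)\rangle\big)+\varepsilon\sum_l \mathsf c_l(i)\phi_l(y).$$

This function is convex, takes values in $[0,1]$, and vanishes at $(1,\theta(i),0)$. If its value is at most $\gamma'\varepsilon$, then $t\ge1-\gamma'$ and $|z/t-\theta(i)|^2\le2k^{-1/2}/(1-\gamma')$. Hence

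$$\text{each action is }\gamma'\varepsilon\text{-optimal for at most one label.}\tag{23}$$

The origin has gap $\varepsilon$, so active priors exist only at scales $b<\varepsilon/\vartheta$.

**Lemma C.1.** *If the target determines $i$, then $\lambda(b)\lesssim b/\varepsilon$. Hence $\Lambda\lesssim1$.*

*Proof.* A *side query* plays $(0,0,y_l)$ for a uniform random $l$. Its mean is $\varepsilon+\varepsilon\mathsf c_l(i)$. It adds $\lesssim b\varepsilon$ to the numerator of (3). Let $Q$ be active at $b$.

Suppose first that no hypothesis has mass above $1/2$. Two independent draws from $Q$ then disagree at a random position with probability at least $1/8$. So the average over $l$ of $\operatorname{Var}_Q\mathsf c_l$ is at least $1/16$. Pinsker's inequality, applied to the event $\{O>\varepsilon\}$, shows that one side query gives information $\gtrsim\varepsilon^2$ about $i$. The ratio is $\lesssim b/\varepsilon$.

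Suppose instead that $Q(i_0)>1/2$, and put $p=Q(\theta\ne\theta(i_0))$. By (23), $b\ge\gamma'\varepsilon p$. For a side query, the statistic

$$(1-2\mathsf c_l(i_0))\,(O-\varepsilon-\varepsilon\mathsf c_l(i_0))$$

has mean zero under $i_0$, and mean at least $\varepsilon/4$ under every other hypothesis. It is sub-Gaussian with a universal constant. Averaging $\lesssim\varepsilon^{-2}\log d$ copies therefore tests $i_0$ with all error probabilities at most $\gamma\gamma'\varepsilon/8$.

The acceptance event $\mathsf G$ has probability at least $3/8$, and

$$\mathbb E[\Delta(1,\theta(i_0),0)\mathbf 1_{\mathsf G}]\le p\gamma\gamma'\varepsilon/8\le\gamma b/8.$$

By Markov's inequality, a hit occurs with probability at least $1/4$. Stopping at the first hit gives a ratio $\lesssim(b/\varepsilon)(\log d)/d$. □

### C.2 Proof of Theorem 2.5

Give the label the uniform prior, and fix a policy with $T$-round transcript $\mathcal H_T$. We use the standard mixture bound on mutual information (Barron, 1998).

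As reference law, take the transcript generated by the mean $\varepsilon(1-t)+\frac14(t-\langle z,\theta'\rangle)$, mixed over $\theta'\sim N(0,I/k)$. For a true label $\theta$, bound the logarithm of the mixture density from below by Jensen's inequality under $N(\theta,\sigma^2I/k)$, where $0<\sigma\le1$. The Gaussian chain rule then gives

$$I(\theta;\mathcal H_T)\le\frac k2+k\log\frac1\sigma+\frac T2(\sigma^2\varepsilon^2+\varepsilon^2).\tag{24}$$

The first two terms bound the divergence between the two laws of $\theta'$. The final $\varepsilon^2$ comes from the side signal, and it is absent if that signal is known.

Suppose that $I(\theta;\mathcal H_T)+\log2\le\frac12\log|\Theta|$. By Fano's inequality and (23), each action then has gap above $\gamma'\varepsilon$ with probability at least $1/2$. In that case

$$\mathfrak R(T)\ge\gamma'\varepsilon T/2.\tag{25}$$

*Part 1.* Take one hypothesis per label. Index the code positions by the subsets of $\Theta$, each bit recording membership. By (23), the uniform target determines the hypothesis. Lemma C.1 gives $\Lambda\lesssim1$ and $\Psi(T)\lesssim d/\varepsilon$.

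Apply (24) with $\sigma=1$ and $T=\lfloor k\log k/(20\varepsilon^2)\rfloor$. For large $d$, (25) holds. So $\mathfrak R(T)\gtrsim(d/\varepsilon)\log d$ and $\Gamma\gtrsim d\log d$. Theorem 2.2 then gives $\Lambda\gtrsim1$ and $\Gamma\lesssim d\log d$.

*Part 2.* Put $T=\lceil k^{9/8}/\varepsilon^2\rceil$. We hide the label by secret sharing (Shamir, 1979). Take a finite field $\mathbb F$ of characteristic two with at least $\max\{2T,|\Theta|\}$ elements, and identify $\Theta$ with a subset of $\mathbb F$.

The hypotheses are the polynomials $P$ of degree at most $T$ whose coefficient of degree $T$ lies in $\Theta$. That coefficient is the label. The code bits are the field traces $\operatorname{Tr}(a'P(a))\in\{0,1\}$, for $(a,a')\in\mathbb F^2$. Distinct polynomials disagree on at least half of $\mathbb F$, so their codewords differ in at least a quarter of the positions.

Each query involves at most one value $P(a)$. Under the uniform prior, the values at any $T$ distinct, adaptively chosen points are independent, uniform, and independent of the label. Thus $(\theta,\mathcal H_T)$ has the same law as if $P$ were a uniformly random function independent of $\theta$. Revealing that function can only increase the information. So (24) holds without its final $\varepsilon^2$.

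With $\sigma=k^{-1/16}$, the information is at most $2k+\frac1{16}k\log k$. Hence (25) holds for large $d$, and $\Gamma\gtrsim d^{9/8}$. By Theorem 2.2, every diffuse target has $\Lambda\gtrsim d^{1/8}/\log d$.

Finally, choose distinct points $y(i)$ in the disc at which all $\phi_l$ vanish. The target $(1,\theta(i),y(i))$ minimizes $f_i$ and determines $i$. For this target, Lemma C.1 gives $\Lambda\lesssim1$. □
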